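\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\newcommand{\FG}{\mathbf F_G}
\newcommand{\TL}{\mathcal T_L}

\begin{document}

\title{Sharp Error Bounds for the Fast Graph Fractional Fourier Transform via Arc Interpolation and Fractional-Power Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fast graph fractional Fourier transform (FGFRFT) of Yan \emph{et al.} approximates the power $\FG^\alpha$ of a unitary graph Fourier matrix by combining the cached powers $\FG^k$, $|k|\le L$. If all eigenphases other than $\pi$ satisfy $\cos(\theta/2)\ge a>0$, its error bound has order $1/(La)$. We find the smallest worst-case error that any choice of coefficients can reach. It is determined within absolute constants for all $L\ge1$, $0<a<1$ and $|\alpha|\le L$, and with the exact leading constant whenever an explicit parameter $\Lambda$ is large. For bounded orders it is
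$(1+O(1/(La)))\,|\sin\pi\alpha|\sqrt{(1-a^2)/(\pi aL)}\,((1-a)/(1+a))^L$.
An explicit interpolation scheme is optimal up to an absolute factor when $\Lambda\ge1$. We then remove the gap assumption by changing the cache. For a fixed range $|\alpha|\le\bar\alpha$ and $n=2L+1\to\infty$, the best worst-case spectral-norm error over all linear combinations of $n$ cached matrices is $(4+o(1))(\pi\bar\alpha/4)^n/n!$. Fractional powers at Chebyshev orders attain it. All bounds refer to exact arithmetic.
\end{abstract}

\section{Introduction}

\IEEEPARstart{G}{raph} signal processing deals with data indexed by the vertices of a network, and the graph Fourier transform (GFT) supplies its notion of frequency. Raising the GFT matrix to a real power $\alpha$ gives the graph fractional Fourier transform (GFRFT) \cite{WLC}. When $\alpha$ is tuned or learned, this dense $N\times N$ matrix is rebuilt many times. Yan \emph{et al.} \cite{Yan} lowered the cost of one rebuild from $O(N^3)$ to $O(LN^2)$. Their fast GFRFT (FGFRFT) treats the eigenvalue $-1$ separately and truncates the Fourier series of $e^{j\alpha\theta}$ at degree $L$. Their main theorem bounds the error by a quantity of order $1/(La)$, where $a$ measures the gap between $-1$ and the rest of the spectrum.

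Faster rates are known for the underlying scalar problem. Gily\'en, Su, Low and Wiebe \cite{GSLW} reach accuracy $\epsilon$ with degree $O(a^{-1}\log(1/\epsilon))$. Liu \emph{et al.} \cite{Liu} proved that this order is necessary for $\alpha$ in a compact subset of $(0,1)$. The closest result is due to Huang and Zhang \cite{HZ}. They find the mean-square error on an arc up to absolute constants, for the worst order in a unit interval at the center or just beyond the end of the available frequencies. An exact constant is available in a symmetric case. With an even number of frequencies and the order at their midpoint, the maximum-norm problem reduces to approximating $\operatorname{sgn}x$ on two intervals, which Eremenko and Yuditskii \cite{EY} solved asymptotically for a fixed gap. These results leave open the best worst-case error at a general order, its constant when the gap shrinks with $L$, and whether integer powers are the right matrices to cache.

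We address these three questions. The error is written as an integral along the branch cut, and a change of variable makes its saddle point uniform in all parameters. We then construct an approximant and an annihilating functional whose values at the saddle agree. A determinant expansion handles arbitrary caches.

The contributions are the following.
\begin{itemize}
\item We give an interpolatory FGFRFT that uses the cache of \cite{Yan} and has an explicit, exponentially decaying error bound for every gap $a\in(0,1)$ and $|\alpha|\le L$ (Theorem~\ref{thm:interp}).
\item We determine the minimax error within absolute constants on this whole range. We also give its exact constant, with relative error $O(1/\Lambda)$ for the parameter $\Lambda$ in \eqref{eq:params} (Theorem~\ref{thm:main}). This is the main result. It allows a shrinking gap and orders proportional to $L$.
\item We show that the minimax error is the best constant in the spectral-norm and Frobenius-norm bounds, even if the coefficients may depend on the graph (Theorem~\ref{thm:matrix}).
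\item For a fixed range of orders and no gap assumption, we find a cache that is asymptotically optimal in the worst-case spectral norm, together with its exact leading error (Theorem~\ref{thm:cache}).
\end{itemize}

Section~II fixes the setting. Section~III treats the cache of integer powers, and Section~IV treats arbitrary caches. Section~V compares accuracy and cost, and Section~VI concludes.

\textit{Notation}: Matrices and vectors are bold, $j^2=-1$, and $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. $T_n$ is the Chebyshev polynomial and $\TL$ is the span of $e^{jk\theta}$, $|k|\le L$. Throughout, $L\ge1$ and $n=2L+1$. Constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ are absolute unless stated otherwise.

\section{Preliminaries}

\subsection{GFT and GFRFT}
Let $\mathbf Z=\mathbf U\mathbf\Sigma\mathbf U^H$ be a symmetric graph shift operator, such as a Laplacian. Its GFT matrix $\FG=\mathbf U^H$ is unitary, so $\FG=\mathbf V\diag(e^{j\theta_k})\mathbf V^H$ with $\mathbf V$ unitary and $\theta_k\in(-\pi,\pi]$. The GFRFT is $\FG^\alpha=\mathbf V\diag(e^{j\alpha\theta_k})\mathbf V^H$.

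\subsection{The Fourier-Series FGFRFT}
Let $\mathbf P_{-1}$ be the spectral projector of $\FG$ at $-1$, with rank $r_{-1}$, and let $\mathbf P_c=\mathbf I-\mathbf P_{-1}$. For $p(\theta)=\sum_{|k|\le L}d_ke^{jk\theta}$, put
\begin{equation}
\mathbf Q[p]=e^{j\pi\alpha}\mathbf P_{-1}+\sum_{|k|\le L}d_k\FG^k\mathbf P_c .
\end{equation}
The FGFRFT takes $d_k$ to be the Fourier coefficients of $e^{j\alpha\theta}$. If $\cos(\theta_k/2)\ge a>0$ whenever $\theta_k\ne\pi$, and $|\alpha|<L$, then \cite[Theorems 1 and 2]{Yan} give
\begin{equation}\label{eq:old}
\|\FG^\alpha-\mathbf Q[p]\|_F\le\sqrt{N-r_{-1}}\;\frac{2(L+1)|\sin\pi\alpha|}{\pi a\,((L+1)^2-\alpha^2)} .
\end{equation}

\subsection{The Minimax Problem}
For $0<a<1$, let $\omega=2\arccos a$, $\Theta=[-\omega,\omega]$, and
\begin{equation}
E_L(\alpha,a)=\min_{p\in\TL}\ \max_{\theta\in\Theta}|e^{j\alpha\theta}-p(\theta)| .
\end{equation}
For $|\alpha|\le L$, our results use the parameters
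\begin{equation}\label{eq:params}
s=\sqrt{1-a^2},\quad \tau=\frac{2|\alpha|}{n},\quad b=\sqrt{1-s^2\tau^2},\quad
\Lambda=\frac{na(1-\tau^2)}{b},\quad
\gamma=\artanh\frac ab-\tau\artanh\frac{a\tau}{b}.
\end{equation}
Note that $a<b\le1$. The reflection $\theta\mapsto-\theta$ exchanges $\alpha$ and $-\alpha$, so the proofs in Section~III assume $\alpha\ge0$.

\section{Interpolatory FGFRFT and the Minimax Error}

\subsection{Contour Representation of the Error}

We begin with two forms of Hermite's contour formula, one for upper bounds and one for lower bounds. Put $x=\sin(z/2)/s$, so that $z\in\Theta$ corresponds to $x\in[-1,1]$.

\begin{lemma}[Remainder and dual functional]\label{lem:contour}
Let $|\alpha|\le L$.

(a) Let $W$ be a linear combination of the functions $e^{jkz/2}$ with $k$ odd and $|k|\le n$, in which both $k=n$ and $k=-n$ occur. Suppose that $W$ has no zero on $\operatorname{Re}z=\pi$. Then some $p\in\TL$ satisfies, for $|\theta|<\pi$,
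\begin{equation}\label{eq:rem}
e^{j\alpha\theta}-p(\theta)=\frac{j\sin\pi\alpha}{\pi}\,W(\theta)\int_{\mathbb R}\frac{e^{2\alpha u}\,du}{W(\pi-2ju)\cos(\theta/2+ju)} .
\end{equation}

(b) Let $\Omega(z)$ be an even polynomial of degree $n+1$ in $x$, with $n+1$ distinct zeros $z=\vartheta_0,\dots,\vartheta_n$ in $\Theta$. Then, with $\Omega'=d\Omega/dz$,
\begin{equation}\label{eq:dual}
E_L(\alpha,a)\sum_{k=0}^n\frac1{|\Omega'(\vartheta_k)|}\ge\frac{2|\sin\pi\alpha|}{\pi}\left|\int_{\mathbb R}\frac{e^{2\alpha u}\,du}{\Omega(\pi-2ju)}\right| .
\end{equation}
\end{lemma}

\begin{proof}
Let $f$ be meromorphic and $2\pi$-periodic, with no pole on $\operatorname{Re}z=\pi$, and let $f(z)=O(e^{-(L+1)|\operatorname{Im}z|})$ at infinity. Integration around the strip $|\operatorname{Re}z|<\pi$ gives
\begin{equation}\label{eq:res}
\sum_{|\operatorname{Re}z|<\pi}\operatorname{Res}\,e^{j\alpha z}f(z)=\frac{2j\sin\pi\alpha}{\pi}\int_{\mathbb R}e^{2\alpha u}f(\pi-2ju)\,du .
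\end{equation}

For (a), suppose $W(\theta)\ne0$ and take $f(z)=W(\theta)/[2W(z)\sin\frac{z-\theta}2]$. The residue at $\theta$ is $e^{j\alpha\theta}$. At a zero of $W$, the residue is unchanged if the numerator of $f$ is replaced by $W(\theta)-W(z)\cos\frac{z-\theta}2$. As a function of $\theta$, this numerator divided by $\sin\frac{z-\theta}2$ is entire, $2\pi$-periodic and $O(e^{L|\operatorname{Im}\theta|})$, so it lies in $\TL$. The remaining residues therefore sum to $-p(\theta)$ for some $p\in\TL$. This proves \eqref{eq:rem} where $W(\theta)\neq0$, and continuity covers the other points.

For (b), take $f=1/\Omega$. Applying \eqref{eq:res} to the integer orders in $[-L,L]$ shows that $\sum_kp(\vartheta_k)/\Omega'(\vartheta_k)=0$ for every $p\in\TL$. Subtract this from \eqref{eq:res}, with $p$ a best approximant.
\end{proof}

\subsection{Definition and Basic Properties}

We use the subperiodic Chebyshev nodes of Bos and Vianello \cite{BV}.

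\begin{definition}[Interpolatory FGFRFT]
Let $p_\alpha\in\TL$ interpolate $e^{j\alpha\theta}$ at
\begin{equation}
\theta_k^*=2\arcsin\Bigl(s\cos\frac{(2k-1)\pi}{2n}\Bigr),\qquad k=1,\dots,n .
\end{equation}
The interpolatory FGFRFT is $\mathbf Q^\alpha=\mathbf Q[p_\alpha]$.
\end{definition}

\begin{proposition}[Basic properties]\label{prop:basic}
The map $\alpha\mapsto\mathbf Q^\alpha$ is smooth, $\mathbf Q^{-\alpha}=(\mathbf Q^\alpha)^H$, and $\mathbf Q^k=\FG^k$ for integers $|k|\le L$. After an offline step, the coefficients of $p_\alpha$ cost $O(L^2)$ operations.
\end{proposition}

\begin{proof}
The nodes are distinct and do not depend on $\alpha$. Hence the coefficient vector is a fixed $n\times n$ matrix times $(e^{j\alpha\theta_k^*})_k$. Uniqueness of the interpolant gives $p_{-\alpha}=\overline{p_\alpha}$ on $\mathbb R$ and $p_k(\theta)=e^{jk\theta}$.
\end{proof}

\subsection{Approximation Error Analysis}

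\subsubsection{Auxiliary Results}

On the line $z=\pi-2ju$ we have $\cos(z/2)=j\sinh u$ and $x=\cosh u/s$. Define $t\in\mathbb R$ and $v>0$ by $\sinh u=a\sinh t$ and $s\cosh v=\cosh u$. Then $x=\cosh v$, $v\ge\artanh a\ge a$, and
\begin{equation}\label{eq:change}
s\sinh v=a\cosh t,\qquad \frac{du}{dt}=\tanh v=\frac{a\cosh t}{\cosh u},\qquad \frac{dv}{du}=\tanh t .
\end{equation}
The phase $\Phi=nv-2\alpha u=n(v-\tau u)$ has its minimum at $t_0=\artanh\tau$. A subscript $0$ marks values at this point. Substitution gives
\begin{equation}\label{eq:saddle}
\tanh v_0=\frac ab,\quad \tanh u_0=\frac{a\tau}b,\quad \Phi(t_0)=n\gamma,\quad
\Lambda=\frac{na}{\cosh t_0\cosh u_0}\le na,\quad \Lambda\cosh^2u_0=nab .
\end{equation}
Put $h=t-t_0$, $\Psi=\Phi-n\gamma$ and $g=\cosh u_0/\cosh u$. By \eqref{eq:change},
\begin{equation}\label{eq:psi}
\frac{d\Psi}{dt}=n(\tanh t-\tanh t_0)\tanh v=\Lambda\,g\sinh h,\qquad e^{-|h|}\le g\le e^{|h|}.
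\end{equation}
The bounds on $g$ follow from $|(\ln g)'|=|\tanh u\tanh v|\le1$. Formula \eqref{eq:psi} is the source of uniformity: the shape of the saddle is controlled by $\Lambda$ alone.

We also need
\begin{equation}\label{eq:gamma}
\Lambda\le n\gamma\le\frac{\Lambda}{1-a^2/b^2},\qquad e^{-\gamma}\le s .
\end{equation}
The first two inequalities follow from $\gamma=\sum_{m\ge0}(a/b)^{2m+1}(1-\tau^{2m+2})/(2m+1)$ and $1-\tau^{2m+2}\le(m+1)(1-\tau^2)$. The last follows from $\gamma\ge v_0-u_0$ and $se^{v}=\cosh u+a\cosh t\ge e^u$.

Call a positive function $A(t)$ \emph{$K$-tame} if $|A'|\le KA$ and $|A''|\le KA$. Positive linear combinations of $K$-tame functions are $K$-tame. Their products, quotients and square roots are $K'$-tame, with $K'$ depending only on $K$. We say \emph{tame} when $K$ is absolute.

\begin{lemma}[Tame amplitudes]\label{lem:tame}
The following functions of $t$ are tame: $\cosh t+\mu\sinh t$ for $|\mu|\le1$; $(\mu^2+\sinh^2u)^{1/2}$ for $\mu\ge a$; $\cosh u$, $\cosh v$, $\sinh v$ and $e^v$; and $1-e^{-2\mu-2v}$ for $\mu\ge0$.
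\end{lemma}

\begin{proof}
The first function is a nonnegative combination of $e^{\pm t}$. The square of the second is $\mu^2-a^2/2+(a^2/2)\cosh2t$, a positive combination of $1$ and $e^{\pm2t}$. The case $\mu=1$ is $\cosh u$. Next, $\cosh v$ and $\sinh v$ are multiples of $\cosh u$ and $\cosh t$, and $e^v$ is their sum. Finally, $1-e^{-2\mu-2v}=2e^{-\mu-v}(\cosh\mu\sinh v+\sinh\mu\cosh v)$.
\end{proof}

\begin{lemma}[Uniform Laplace estimates]\label{lem:laplace}
Let $A$ be tame. Then
\begin{equation}\label{eq:lap1}
\int_{\mathbb R}g\,e^{-\Psi}dt\le2\sqrt{\frac\pi\Lambda},\qquad
\int_{\mathbb R}A\,e^{-\Psi}dt\gtrsim\frac{A(t_0)}{\sqrt{1+\Lambda}} .
\end{equation}
If $\Lambda$ exceeds a sufficiently large absolute constant, then
\begin{equation}\label{eq:lap2}
\int_{\mathbb R}A\,e^{-\Psi}dt=A(t_0)\sqrt{\frac{2\pi}\Lambda}\,\bigl(1+O(1/\Lambda)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
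Since $g\le2\cosh h$, \eqref{eq:psi} gives $0\le\Psi\le\Lambda\sinh^2h$. On each of the half-lines $h>0$ and $h<0$, we therefore have
\[
g\,|dt|=\frac{|d\Psi|}{\Lambda|\sinh h|}\le\frac{|d\Psi|}{\sqrt{\Lambda\Psi}} .
\]
Each half-line contributes at most $\sqrt{\pi/\Lambda}$, which proves the first estimate. For the second, restrict to $|h|\le(1+\Lambda)^{-1/2}$, where $\Psi=O(1)$ and $A\asymp A(t_0)$.

Next, $|\Psi'|\ge\Lambda(1-e^{-2|h|})/2$, so $\Psi\gtrsim\Lambda\min\{h^2,|h|\}$. Also $A\le A(t_0)e^{K|h|}$. For large $\Lambda$, the region $|h|>\Lambda^{-1/3}$ thus contributes $O(A(t_0)\Lambda^{-3/2})$. On the remaining interval, tameness gives $A/A(t_0)=1+A_1h+O(h^2)$ and $g=1+g_1h+O(h^2)$, with $A_1,g_1=O(1)$. Hence $\Psi=\Lambda(h^2/2+g_1h^3/3+O(h^4))$, and
\[
\frac{Ae^{-\Psi}}{A(t_0)}=e^{-\Lambda h^2/2}\Bigl(1+A_1h-\tfrac13\Lambda g_1h^3+O(h^2+\Lambda h^4+\Lambda^2h^6)\Bigr).
\]
The odd terms integrate to zero, and \eqref{eq:lap2} follows.
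\end{proof}

\subsubsection{Pointwise Error Bound}

The first bound combines a resolvent integral with a Chebyshev remainder, a device also used in \cite{HZ}.

\begin{theorem}[Explicit error bound]\label{thm:interp}
For all $L\ge1$, $0<a<1$, $|\alpha|\le L$ and $\theta\in\Theta$,
\begin{equation}\label{eq:interp}
|e^{j\alpha\theta}-p_\alpha(\theta)|\le\frac{4|\sin\pi\alpha|}{\sqrt{\pi nab}}\,e^{-n\gamma}.
\end{equation}
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:contour}(a) with $W=T_n(x)$. Its zeros are the nodes $\theta_k^*$, so $p=p_\alpha$. We have $|W(\theta)|\le1$ and $W(\pi-2ju)=\cosh nv\ge e^{nv}/2$. Moreover,
\begin{equation}\label{eq:D}
D_\theta(t):=|\cos(\theta/2+ju)|=\bigl(\cos^2(\theta/2)+\sinh^2u\bigr)^{1/2}\ge a\cosh t .
\end{equation}
By \eqref{eq:change} and \eqref{eq:lap1}, the error is at most
\[
\frac{2|\sin\pi\alpha|}{\pi}\int_{\mathbb R}\frac{e^{-\Phi}}{\cosh u}\,dt\le\frac{4|\sin\pi\alpha|\,e^{-n\gamma}}{\sqrt{\pi\Lambda}\,\cosh u_0}.
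\]
The last identity in \eqref{eq:saddle} finishes the proof.
\end{proof}

\subsubsection{Exact Minimax Error}

Define
\begin{equation}\label{eq:M}
M=\frac{(1+b)(1+a/b)}{\sqrt{2\pi nab}}\;|\sin\pi\alpha|\,e^{-n\gamma}.
\end{equation}

\begin{theorem}[Minimax error]\label{thm:main}
There are absolute constants $C_1,C_2>0$ such that, for all $L\ge1$, $0<a<1$ and non-integer $|\alpha|\le L$,
\begin{equation}\label{eq:twosided}
C_1\min\{|\sin\pi\alpha|,M\}\le E_L(\alpha,a)\le4\sqrt2\,\min\{|\sin\pi\alpha|,M\}
\end{equation}
and
\begin{equation}\label{eq:exact}
\left|\frac{E_L(\alpha,a)}{M}-1\right|\le\frac{C_2}{\Lambda}.
\end{equation}
\end{theorem}

Both constructions in the proof are of Bernstein--Szeg\H{o} type. The factor $(1+\rho\sigma)^2$ in Step~2 is adapted from the Freund--Ruscheweyh solution of a complex Chebyshev problem \cite{FR}. Asymptotics of extremal polynomials on circular arcs are developed in \cite{Eich,CERZ}. Here we need estimates that are uniform in the arc and in the saddle point, so we work with explicit polynomials.

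\begin{proof}
Write $E=E_L(\alpha,a)$ and
\[
q^2=\frac{1-a}{1+a},\qquad \kappa=q^{2L}\le e^{-2La},\qquad \beta=e^{-2v_0}=\frac{b-a}{b+a}\le q^2,\qquad
S(w)=\frac{1-\kappa w^L}{1-q^2w},
\]
with $q>0$. The function $S$ is a real polynomial of degree $L-1$ with no zero in $|w|\le1$. Put $x=(\zeta+\zeta^{-1})/2$, $w=\zeta^{-2}$ and $c=\cos(z/2)$. On $\Theta$ we take $\zeta=e^{j\phi}$ with $0\le\phi\le\pi$. On the line $z=\pi-2ju$ we take $\zeta=e^v$, so that $0<w\le q^2$. From $s=q(1+a)=2q/(1+q^2)$ we obtain
\begin{equation}\label{eq:c}
(1+q^2)^2c^2=(1-q^2w)(1-q^2/w).
\end{equation}
We also record that
\begin{equation}\label{eq:alg}
1-\beta^2=\frac{4ab}{(a+b)^2},\qquad 1-q^2\beta=\frac{2a(1+b)}{(1+a)(a+b)} .
\end{equation}
By \eqref{eq:saddle},
\begin{equation}\label{eq:A0}
M=\frac{|\sin\pi\alpha|}{\pi}\,A_0\sqrt{\frac{2\pi}{\Lambda}}\,e^{-n\gamma},\qquad\text{where }A_0=\frac{(1+b)(a+b)}{2b\cosh u_0}.
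\end{equation}
Steps 1 and 2 bound $E$ from below and from above by integrals whose amplitudes both equal $A_0$ at $t_0$.

\textit{Step 1: the lower bound.}
Let $H(w)=(1-\beta w)^2S(w)=\sum_{m=0}^{L+1}H_mw^m$, and set
\[
\Omega=\sin\phi\,\sum_{m=0}^{L+1}H_m\sin\bigl((n-2m)\phi\bigr),\qquad
\mathcal B(w)=\frac{w^nH(1/w)}{H(w)} .
\]
Since $H_0=1$ and $n\ge3$, $\Omega$ is an even polynomial of degree $n+1$ in $x=\cos\phi$. The function $\mathcal B$ is a Blaschke product of degree $n$, and $|\mathcal B(w)|\le|w|^L$ in the unit disc.

On $\Theta$ we can write $\Omega=|H(w)|\sin\phi\sin\psi$, where $\psi=\arg(\zeta^nH(w))$ and $\psi(0)=0$. Then $e^{-2j\psi}=\mathcal B(w)$, so $d\psi/d\phi=|\mathcal B'(w)|>0$ and $\psi(\pi)=n\pi$. Thus $\Omega$ has $n+1$ distinct zeros in $\Theta$, at $\psi=0,\pi,\dots,n\pi$. At an interior zero, $|d\Omega/dx|=|H\mathcal B'|$. The two endpoints both correspond to $w=1$, and there $|d\Omega/dx|=2|H\mathcal B'|$. Also $dx/dz=c/(2s)$, and $c=|1-q^2w|/(1+q^2)$ by \eqref{eq:c}. Summing over the $n$ roots of $\mathcal B(w)=1$ gives
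\[
\sum_{k=0}^n\frac1{|\Omega'(\vartheta_k)|}=\sum_{\mathcal B(w)=1}\frac{4q}{|\mathcal B'(w)|\,|1-\beta w|^2\,|1-\kappa w^L|}.
\]
The real part of the partial-fraction expansion of $(1+\mathcal B)/(1-\mathcal B)$ yields Clark's identity \cite{Clark},
\[
\sum_{\mathcal B(w)=1}\frac{1-\beta^2}{|\mathcal B'(w)|\,|1-\beta w|^2}=\frac{1+\mathcal B(\beta)}{1-\mathcal B(\beta)} .
\]
Because $|\mathcal B(\beta)|\le\kappa$, we conclude that
\begin{equation}\label{eq:mass}
\sum_{k=0}^n\frac1{|\Omega'(\vartheta_k)|}\le\frac{4q(1+\kappa)}{(1-\kappa)^2(1-\beta^2)} .
\end{equation}

On the line, $\Omega=-\frac12e^{nv}\sinh v\,H(w)(1-\mathcal B(w))$ and $|\mathcal B(w)|\le\kappa$. Hence
\[
0<-\Omega\le\frac{1+\kappa}2\,e^{nv}\sinh v\,\frac{(1-\beta w)^2}{1-q^2w}.
\]
Insert this bound and \eqref{eq:mass} into \eqref{eq:dual}, and use $du=\tanh v\,dt$. The result is
\begin{equation}\label{eq:lower}
E\ge\Bigl(\frac{1-\kappa}{1+\kappa}\Bigr)^2\frac{|\sin\pi\alpha|}{\pi}\int_{\mathbb R}A_-e^{-\Phi}dt,\qquad
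A_-=\frac{(1-\beta^2)(1-q^2w)}{q(1-\beta w)^2\cosh v}.
\end{equation}
The amplitude $A_-$ is tame by Lemma~\ref{lem:tame}. At $t_0$ we have $w=\beta$ and $q(1+a)\cosh v_0=\cosh u_0$, so \eqref{eq:alg} gives $A_-(t_0)=A_0$.

\textit{Step 2: the upper bound.}
Assume $La\ge2$. Let $\rho=s\tau/(1+b)\in[0,1)$, so that $1+\rho^2=2/(1+b)$. Define
\[
Y(\zeta,c)=\zeta^n(1-\beta w)S(w)\Bigl[1+\rho^2q^2-(q^2+\rho^2)w-2j\rho(1+q^2)\frac c\zeta\Bigr],\qquad
W=Y(\zeta,c)+Y(\zeta^{-1},c).
\]
The part of $Y$ without $c$ contains odd powers of $\zeta$ between $-1$ and $n$. The coefficient of $c$ contains even powers between $0$ and $n-1$. So $W$ is an odd polynomial in $x$ of degree at most $n$, plus $c$ times an even polynomial of degree at most $n-1$. It is therefore a combination of $e^{jkz/2}$ with $k$ odd and $|k|\le n$.

Put
\[
\sigma=-\frac{j(1+q^2)c}{\zeta(1-q^2w)} .
\]
By \eqref{eq:c}, $\sigma^2=(q^2-w)/(1-q^2w)$, and the substitution $\zeta\mapsto\zeta^{-1}$ turns $\sigma$ into $-1/\sigma$. Expanding the square shows that
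\begin{equation}\label{eq:Y}
Y(\zeta,c)=\zeta^n(1-\beta w)(1-\kappa w^L)(1+\rho\sigma)^2 .
\end{equation}
As $|\operatorname{Im}z|\to\infty$ with $|\zeta|>1$, we have $\sigma^2\to q^2$ and $Y(\zeta^{-1},c)=o(|\zeta|^n)$. Thus $|W|/|\zeta|^n$ has a nonzero limit in both directions, and both $k=\pm n$ occur in $W$.

On $\Theta$ we have $|\sigma|=1$, so $|1+\rho\sigma|^2+|1-\rho/\sigma|^2=2(1+\rho^2)$. With $D_\theta$ as in \eqref{eq:D}, we also have $|1-\beta w|^2=4\beta(\cosh^2v_0-x^2)=4\beta D_\theta(t_0)^2/s^2$. Therefore
\begin{equation}\label{eq:Warc}
|W(\theta)|\le(1+\kappa)\,\frac{4e^{-v_0}(1+\rho^2)}{s}\,D_\theta(t_0).
\end{equation}

On the line, \eqref{eq:change} gives
\[
\sigma=\frac{s\sinh t}{\cosh t+\cosh u},\qquad \sigma(t_0)=\rho,\qquad
1-|\sigma|\ge\frac{\cosh u}{\cosh t+\cosh u}=\frac{a}{a+\tanh v}\ge\frac a{2v}.
\]
The two terms of $W$ have the ratio
\[
\frac{Y(\zeta^{-1},c)}{Y(\zeta,c)}=-w^L\cdot\frac{w-\beta}{1-\beta w}\cdot\frac{w^{L-1}S(1/w)}{S(w)}\cdot\Bigl(\frac{\sigma-\rho}{1+\rho\sigma}\Bigr)^2 .
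\]
The two middle factors are Blaschke products. The ratio is thus at most $16(v/a)^2e^{-2Lv}\le16e^{-2La}$ in modulus, since $v\ge a\ge1/L$. Together with \eqref{eq:Y}, this gives
\begin{equation}\label{eq:Wline}
|W(\pi-2ju)|\ge(1-16e^{-2La})(1-\kappa)\,e^{nv}(1-\beta w)(1+\rho\sigma)^2>0 .
\end{equation}
So Lemma~\ref{lem:contour}(a) applies. By \eqref{eq:Warc} and \eqref{eq:Wline}, its polynomial $p$ satisfies, for every $\theta\in\Theta$,
\begin{equation}\label{eq:upper}
|e^{j\alpha\theta}-p(\theta)|\le\bigl(1+O(e^{-2La})\bigr)\frac{|\sin\pi\alpha|}{\pi}\int_{\mathbb R}A_+e^{-\Phi}dt,
\end{equation}
where
\[
A_+=\frac{4e^{-v_0}(1+\rho^2)}{s}\cdot\frac{D_\theta(t_0)}{D_\theta(t)}\cdot\frac{\tanh v}{(1-\beta w)(1+\rho\sigma)^2}.
\]
We have $1+\rho\sigma=(\cosh u+\cosh t+\rho s\sinh t)/(\cosh u+\cosh t)$. Lemma~\ref{lem:tame} then shows that $A_+$ is tame, uniformly in $\theta$. Finally, $e^{-v_0}/s=b/((a+b)\cosh u_0)$, so
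\[
A_+(t_0)=\frac{4b}{(a+b)\cosh u_0}\cdot\frac{a/b}{(1-\beta^2)(1+\rho^2)}=A_0 .
\]

\textit{Step 3: proof of \eqref{eq:exact}.}
We have $La\ge na/3\ge\Lambda/3$. If $\Lambda$ exceeds a large absolute constant, apply \eqref{eq:lap2} to \eqref{eq:lower} and \eqref{eq:upper}. By \eqref{eq:A0}, this gives $E=M(1+O(1/\Lambda))$. For all $\Lambda$, Theorem~\ref{thm:interp} gives $0\le E\le4\sqrt2M$. This covers bounded $\Lambda$ after enlarging $C_2$.

\textit{Step 4: proof of \eqref{eq:twosided}.}
Let $k$ be an integer nearest to $\alpha$. The approximant $e^{jk\theta}$ gives $E\le2\sin(\pi|\alpha-k|/2)\le\sqrt2\,|\sin\pi\alpha|$. With $E\le4\sqrt2M$, this proves the upper bound.

For the lower bound, first let $na\ge1$, so that $\kappa\le e^{-2/3}$. Then \eqref{eq:lower} and \eqref{eq:lap1} give
\begin{equation}\label{eq:crude}
E\gtrsim\frac{|\sin\pi\alpha|\,e^{-n\gamma}}{\cosh u_0\sqrt{1+\Lambda}}\asymp M\sqrt{\frac{\Lambda}{1+\Lambda}} .
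\end{equation}
If $\Lambda\ge1/2$, this gives $E\gtrsim M$.

Suppose instead that $\Lambda\le1$ and $a/b\le3^{-1/2}$. Then $n\gamma\le3/2$ by \eqref{eq:gamma}, and $\cosh u_0\le\sqrt{3/2}$ by \eqref{eq:saddle}. So \eqref{eq:crude} gives $E\gtrsim|\sin\pi\alpha|$. Since $|\alpha|\le L$, we have $n(1-\tau^2)\ge1$, and the two assumptions hold in the following cases.
\begin{itemize}
\item If $\Lambda<1/2$, then $a/b\le\Lambda<1/2$.
\item If $a=1/n$, then $\Lambda\le1$ and $b^2\ge1-\tau^2\ge1/n$, so $a/b\le n^{-1/2}\le3^{-1/2}$.
\end{itemize}
The first case completes the range $na\ge1$. For $a<1/n$, the arc contains the arc with parameter $1/n$. The second case then gives $E\ge E_L(\alpha,1/n)\gtrsim|\sin\pi\alpha|$.
\end{proof}

\begin{corollary}[Bounded orders]\label{cor:bounded}
Fix $\bar\alpha>0$. For $|\alpha|\le\bar\alpha$, $L\ge2\bar\alpha$ and $0<a<1$,
\begin{equation}\label{eq:bounded}
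E_L(\alpha,a)=|\sin\pi\alpha|\sqrt{\frac{1-a^2}{\pi aL}}\,\Bigl(\frac{1-a}{1+a}\Bigr)^{L}\Bigl(1+O\Bigl(\frac1{La}\Bigr)\Bigr),
\end{equation}
with an implied constant depending only on $\bar\alpha$.
\end{corollary}

\begin{proof}
Both sides vanish at integer $\alpha$. Otherwise, $\tau\le1/2$, $b=1+O(\tau^2)$ and $\Lambda\asymp La$. Since $\gamma=\min_u(v-\tau u)$, we have $\partial\gamma/\partial\tau=-u_0=O(a\tau)$. Hence $e^{-n\gamma}=q^n(1+O(1/L))$. Substitute this into \eqref{eq:M}, use $(1+a)q=s$, and apply \eqref{eq:exact}.
\end{proof}

\begin{remark}[The two regimes]\label{rem:regimes}
If $\Lambda\ge1$, then \eqref{eq:crude} shows that the right side of \eqref{eq:interp} is $O(E_L(\alpha,a))$. The fixed nodes $\theta_k^*$ are then optimal up to an absolute factor. The exact constant is reached by the order-dependent polynomial of Step~2. If $na\le1$, Step~4 shows that every choice of coefficients has worst-case error $\gtrsim|\sin\pi\alpha|$.
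\end{remark}

\subsubsection{Matrix Approximation Error Bound}

\begin{theorem}[Optimal matrix bounds]\label{thm:matrix}
Let $0<a<1$ and $|\alpha|\le L$.

(a) Let $\FG$ be unitary, with every eigenphase other than $\pi$ in $\Theta$. A best approximant $p\in\TL$ satisfies
\begin{equation}\label{eq:matrix}
\|\FG^\alpha-\mathbf Q[p]\|_2\le E_L(\alpha,a),\qquad
\|\FG^\alpha-\mathbf Q[p]\|_F\le\sqrt{N-r_{-1}}\,E_L(\alpha,a).
\end{equation}
The same bounds hold for $\mathbf Q^\alpha$, with $E_L(\alpha,a)$ replaced by the right side of \eqref{eq:interp}.

(b) For each $\varepsilon>0$, there is a real GFT matrix $\FG$ of some size $N$, with eigenphases in $\Theta$, such that every $p\in\TL$ satisfies
\[
\|\FG^\alpha-\mathbf Q[p]\|_2\ge E_L(\alpha,a),\qquad
\|\FG^\alpha-\mathbf Q[p]\|_F\ge(1-\varepsilon)\sqrt N\,E_L(\alpha,a).
\]
If $a\le1/\sqrt2$, it can be taken to be a GFT matrix of the Laplacian of a connected graph with positive weights.
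\end{theorem}

\begin{proof}
The error matrix is normal. Its eigenvalues are $e^{j\alpha\theta_k}-p(\theta_k)$ for $\theta_k\ne\pi$ and zero otherwise. This proves (a).

For (b), we use the duality theorem for approximation from a finite-dimensional space \cite{RS}. It gives a finitely supported complex measure $\mu$ on $\Theta$, of total variation one, that annihilates $\TL$ and satisfies $|\int e^{j\alpha\theta}d\mu|=E_L(\alpha,a)$. By the Cauchy--Schwarz inequality, $\nu=|\mu|$ satisfies
\[
\int|e^{j\alpha\theta}-p(\theta)|^2d\nu\ge E_L(\alpha,a)^2\qquad\text{for all }p\in\TL .
\]
The reflection of $\nu$ has the same property, because $\overline{p(-\theta)}\in\TL$. After averaging, we may assume that $\nu$ is symmetric.

Give each atom $\vartheta$ the multiplicity $\lceil m\,\nu(\{\vartheta\})\rceil$, and add the phases $0$ and $\pm\omega$. A block-diagonal real orthogonal matrix $\FG$ has these eigenphases, and $N/m\to1$ as $m\to\infty$. Both inequalities hold for large $m$. This matrix is a GFT matrix of the symmetric shift $\FG^T\diag(1,\dots,N)\FG$.

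If $a\le1/\sqrt2$, the form $\mathbf y^T\FG\mathbf y$ takes the values $1$ and $\cos\omega\le0$ on the real unit sphere. So it equals $N^{-1/2}$ at some $\mathbf y$. An orthogonal change of basis sends $\mathbf y$ to $\mathbf 1/\sqrt N$ and $\FG\mathbf y$ to the first coordinate vector. In this basis, the first row of $\FG$ is constant. For distinct $\mu_2,\dots,\mu_N$ close to $1$, the matrix $\FG^T\diag(0,\mu_2,\dots,\mu_N)\FG$ has zero row sums and is close to $\mathbf I-\mathbf 1\mathbf 1^T/N$. Its off-diagonal entries are negative, so it is the required Laplacian.
\end{proof}

\begin{remark}
The bounds in \cite{Yan} on unitarity, reconstruction and additivity use only the Frobenius error. They therefore hold with the errors in Theorem~\ref{thm:matrix}(a), provided all orders involved lie in $[-L,L]$.
\end{remark}

\section{FGFRFT Without a Spectral Gap}

By Remark~\ref{rem:regimes}, integer powers cannot give a small worst-case error when $na\le1$, except at orders near integers. The offline eigendecomposition, however, provides fractional powers at the same cost. In this section $\FG$ is an arbitrary unitary matrix, and the eigenvalue $-1$ needs no separate treatment.

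\subsection{Equally Spaced Orders}

\begin{corollary}[Explicit gap-free bound]\label{cor:free}
Let $0<\bar\alpha<L$, $\eta=\bar\alpha/L$ and $|\alpha|\le\bar\alpha$. Let $d_k$ be the coefficients of $p_{\alpha/\eta}$ for $a=\cos(\pi\eta/2)$. Then every unitary $\FG$ satisfies
\begin{equation}\label{eq:free}
\Bigl\|\FG^\alpha-\sum_{|k|\le L}d_k\FG^{k\eta}\Bigr\|_2\le\frac{4\sin^n(\pi\eta/2)}{\sqrt{\pi n}\,\cos(\pi\eta/2)} .
\end{equation}
\end{corollary}

\begin{proof}
The phases $\eta\theta_k$ lie in $\Theta=[-\pi\eta,\pi\eta]$, and $|\alpha/\eta|\le L$. Apply Theorem~\ref{thm:interp}, using $b\ge a$ and $e^{-\gamma}\le s$.
\end{proof}

\subsection{A Determinant Estimate}

To optimize over all caches, we use the Schur-function expansion familiar from the Itzykson--Zuber integral \cite{IZ}. For $\mathbf x\in[-1,1]^k$, let $\mathsf p_m(\mathbf x)=\sum_ix_i^m$, and let $\Delta(\mathbf x)$ be the Vandermonde determinant. Call $\mathbf x$ \emph{balanced} if its entries are distinct, $|\mathsf p_1(\mathbf x)|\le1$ and $|\mathsf p_2(\mathbf x)-k/2|\le2$.

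\begin{lemma}[Determinants at balanced points]\label{lem:det}
Fix $\chi>0$. As $k\to\infty$, uniformly over balanced $\mathbf x,\mathbf y\in[-1,1]^k$,
\begin{equation}
\det[e^{j\chi x_iy_l}]_{i,l=1}^k=\bigl(e^{-\chi^2/8}+o(1)\bigr)\,\Delta(\mathbf x)\Delta(\mathbf y)\prod_{m=0}^{k-1}\frac{(j\chi)^m}{m!}.
\end{equation}
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\chi$. Expand the exponential and apply the Cauchy--Binet formula. The factor in parentheses is exactly
\[
I_k=\sum_\lambda\frac{(j\chi)^{|\lambda|}\,\mathsf s_\lambda(\mathbf x)\mathsf s_\lambda(\mathbf y)}{(k)_\lambda},\qquad
(k)_\lambda=\prod_{(i,m)\in\lambda}(k+m-i).
\]
Here $\lambda$ runs over partitions with at most $k$ rows, and $\mathsf s_\lambda$ is the Schur polynomial. A column of length $\ell$ contributes at least $k(k-1)\cdots(k-\ell+1)\ge(k/e)^\ell$ to $(k)_\lambda$. Hence $(k)_\lambda\ge(k/e)^{|\lambda|}$.

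Cauchy's identity \cite[Ch.~I, Sec.~4]{Mac} states that, for $|\xi|<1$,
\begin{equation}\label{eq:cauchy}
\sum_\lambda\mathsf s_\lambda(\mathbf x)\mathsf s_\lambda(\mathbf y)\,\xi^{|\lambda|}=\exp\sum_{m\ge1}\frac{\mathsf p_m(\mathbf x)\mathsf p_m(\mathbf y)}{m}\,\xi^m .
\end{equation}
Let $R=2e\chi$ and $k\ge2R$. Take $\mathbf y=\mathbf x$ and $\xi=R/k$. Since $|\mathsf p_1|\le1$ and $|\mathsf p_m|\le k$, the exponent is at most $1+R^2$. The Cauchy--Schwarz inequality then gives, for any two balanced vectors,
\begin{equation}\label{eq:dom}
\sum_{|\lambda|=d}|\mathsf s_\lambda(\mathbf x)\mathsf s_\lambda(\mathbf y)|\le e^{1+R^2}(k/R)^d .
\end{equation}
So the terms of $I_k$ with $|\lambda|=d$ have total modulus at most $e^{1+R^2}2^{-d}$.

For fixed $d$, we have $(k)_\lambda=k^d(1+o(1))$. By \eqref{eq:dom}, replacing $(k)_\lambda$ by $k^d$ changes the sum of these terms by $o(1)$. Now put $\xi=z/k$ in \eqref{eq:cauchy}. The term $m=2$ of the exponent tends to $z^2/8$, and the sum of the others tends to zero, locally uniformly in $z$. The degree-$d$ part of $I_k$ therefore converges to the degree-$d$ Taylor term of $e^{z^2/8}$ at $z=j\chi$. All limits are uniform over balanced vectors, and dominated convergence gives $I_k\to e^{-\chi^2/8}$.
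\end{proof}

\subsection{The Optimal Cache}

The construction below is a skeleton interpolation, a technique used for kernel compression in \cite{CD} and for minimax separation of the Cauchy kernel in \cite{Moussa}. In the mean-square problem, the corresponding decay rate is classical \cite{Widom}. We obtain the exact constant in the maximum norm.

\begin{theorem}[Optimal gap-free error]\label{thm:cache}
Fix $\bar\alpha>0$, and put
\[
\epsilon_n=\frac{4}{n!}\Bigl(\frac{\pi\bar\alpha}4\Bigr)^n,\qquad x_k=\cos\frac{(2k-1)\pi}{2n}.
\]
The following hold as $n=2L+1\to\infty$, with $o(1)$ depending only on $n$ and $\bar\alpha$.

(a) For large $n$, the equations
\begin{equation}\label{eq:skeleton}
\sum_{k=1}^nd_k(\alpha)\,e^{j\pi\bar\alpha x_kx_l}=e^{j\pi\alpha x_l},\qquad l=1,\dots,n,
\end{equation}
have a unique solution, and every unitary $\FG$ of every size satisfies
\[
\sup_{|\alpha|\le\bar\alpha}\Bigl\|\FG^\alpha-\sum_{k=1}^nd_k(\alpha)\FG^{\bar\alpha x_k}\Bigr\|_2\le(1+o(1))\,\epsilon_n .
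\]

(b) There is a real GFT matrix $\FG$ of size $n+1$ such that, for all matrices $\mathbf M_1,\dots,\mathbf M_n$ and all scalar functions $d_1,\dots,d_n$,
\[
\sup_{|\alpha|\le\bar\alpha}\Bigl\|\FG^\alpha-\sum_{k=1}^nd_k(\alpha)\mathbf M_k\Bigr\|_2\ge(1-o(1))\,\epsilon_n .
\]
\end{theorem}

\begin{proof}
Put $\chi=\pi\bar\alpha$.

\textit{Step 1: the upper bound.}
The zeros $x_k$ of $T_n$ have $\mathsf p_1=0$ and $\mathsf p_2=n/2$. They are balanced, and remain so when one new point of $[-1,1]$ is added. By Lemma~\ref{lem:det}, the matrix of \eqref{eq:skeleton} is invertible for large $n$.

Write $\alpha=\bar\alpha x$ and $\theta=\pi y$. The scalar residual vanishes if $x$ or $y$ is a node. Otherwise it is a Schur complement, equal to the determinant on the nodes enlarged by $x$ and $y$, divided by the determinant on the nodes. Lemma~\ref{lem:det} gives, uniformly for $x,y\in[-1,1]$,
\[
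e^{j\chi xy}-\sum_kd_k(\alpha)e^{j\chi x_ky}=(1+o(1))\frac{(j\chi)^n}{n!}\prod_k(x-x_k)(y-x_k)=(1+o(1))\,j^n\epsilon_nT_n(x)T_n(y).
\]
Evaluating at the eigenphases proves (a).

\textit{Step 2: the lower bound.}
Let $y_l=(1-n^{-2})\cos(l\pi/n)$ for $l=0,\dots,n$. Before scaling, these points have $\mathsf p_1=0$ and $\mathsf p_2=n/2+1$. So the $y_l$ are balanced, and remain so when one of them is deleted. The divided difference of $T_n$ at its extreme points equals its leading coefficient $2^{n-1}$, which gives
\[
\sum_{l=0}^n\prod_{i\ne l}|y_l-y_i|^{-1}=2^{n-1}(1-n^{-2})^{-n}.
\]
Let $\mathbf K=[e^{j\chi y_iy_l}]_{i,l=0}^n$. Cramer's rule and Lemma~\ref{lem:det} yield
\begin{equation}\label{eq:inverse}
\sum_{i,l}|(\mathbf K^{-1})_{li}|=(1+o(1))\frac{n!}{\chi^n}\,4^{n-1}=\frac{1+o(1)}{\epsilon_n}.
\end{equation}

The phases $\pi y_l$ are symmetric about zero and lie in $(-\pi,\pi)$. Choose a real orthogonal $\FG$ with these eigenphases and unit eigenvectors $\mathbf v_l$. As in Theorem~\ref{thm:matrix}, it is a GFT matrix. Suppose that a scheme has error $\epsilon$. The matrix
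\[
\widetilde{\mathbf K}=\Bigl[\sum_{k=1}^nd_k(\bar\alpha y_i)\,\mathbf v_l^H\mathbf M_k\mathbf v_l\Bigr]_{i,l=0}^n
\]
has rank at most $n$, and its entries differ from those of $\mathbf K$ by at most $\epsilon$. A nonzero null vector $\mathbf z$ of $\widetilde{\mathbf K}$ satisfies $\mathbf z=\mathbf K^{-1}(\mathbf K-\widetilde{\mathbf K})\mathbf z$. Taking $\ell^1$ norms gives $1\le\epsilon\sum_{i,l}|(\mathbf K^{-1})_{li}|$, and \eqref{eq:inverse} proves (b).
\end{proof}

\section{Accuracy and Computational Cost}

\subsection{Complexity}

\paragraph{Offline phase}
Each construction diagonalizes $\FG$, forms $L$ powers, and inverts one $n\times n$ interpolation matrix. In Section~IV the cached orders are symmetric about zero, so the other powers are adjoints or the identity. For $L\le N$, the cost is $O(LN^3)$ and the storage is $O(LN^2)$, as in \cite{Yan}.

\paragraph{Online phase}
For a new order, Proposition~\ref{prop:basic} or \eqref{eq:skeleton} gives the coefficients in $O(L^2)$ operations. They are smooth in $\alpha$, so gradient-based order learning remains available. The linear combination costs $O(LN^2)$.

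\subsection{Comparison of Guarantees}

Table~\ref{tab:compare} lists the resulting guarantees.

\begin{table}[htbp]
\centering
\caption{Worst-case spectral-norm error as $L\to\infty$, with fixed non-integer $\alpha$, fixed $a$ and fixed $\bar\alpha\ge|\alpha|$}
\label{tab:compare}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
Construction & Cache & Gap needed & Error\\
\midrule
Fourier series \cite{Yan} & $\FG^k\mathbf P_c$ & yes & $O(L^{-1})$\\
Best coefficients (Corollary~\ref{cor:bounded}) & $\FG^k\mathbf P_c$ & yes & $(1+o(1))|\sin\pi\alpha|\sqrt{\frac{1-a^2}{\pi aL}}\bigl(\frac{1-a}{1+a}\bigr)^L$\\
Equally spaced orders (Corollary~\ref{cor:free}) & $\FG^{k\bar\alpha/L}$ & no & $O\bigl(L^{-1/2}(\pi\bar\alpha/(2L))^{n}\bigr)$\\
Chebyshev orders (Theorem~\ref{thm:cache}) & $\FG^{\bar\alpha x_k}$ & no & at most $(4+o(1))(\pi\bar\alpha/4)^n/n!$\\
\bottomrule
\end{tabular}
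\end{table}

For $L=10$ and $\alpha=a=1/2$, the scalar factor in \eqref{eq:old} is about $0.116$, while \eqref{eq:interp} is below $7\times10^{-6}$ with the same cache. For $L=10$ and $\bar\alpha=1$, the bound \eqref{eq:free} is below $10^{-17}$ for every unitary matrix. These numbers are evaluations of the formulas, not measurements.

Another gap-free option is the Chebyshev expansion of the exponential \cite{TK}, which is also the basis of the low-rank method in \cite{RT}. Truncated in one variable after $n$ terms, it has worst-case error $(2+o(1))(\pi\bar\alpha/2)^n/n!$. The error in Theorem~\ref{thm:cache} is smaller by a factor $(1+o(1))2^{n-1}$.

The interpolation systems can be ill conditioned, so their offline solution and application may require extended precision. We have not analyzed rounding errors.

\section{Conclusion}

For the cache of integer powers, we determined the optimal worst-case error of the FGFRFT within absolute constants for every gap $a\in(0,1)$ and every $|\alpha|\le L$. The formula is asymptotically exact as $\Lambda\to\infty$, and it gives the best constant in both the spectral and the Frobenius bound. For a fixed range of orders, caching fractional powers removes the gap assumption, and Chebyshev orders are asymptotically optimal among all linear schemes with the same number of terms. We leave open the exact constant for bounded $\Lambda$, the exact constant in the mean-square problem of \cite{HZ}, and the optimal cache when the range of orders grows with $L$.

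\end{document}
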